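# On a Substitute for the Generalized Singular Value Decomposition for Three Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single factorization of a pair of matrices allows every member of a one-parameter family of least squares problems to be solved in quadratic time. We show that nearly the same holds for two parameters. Fix $c,\delta>0$, and suppose that matrices of order $n$ are multiplied in $O(n^\omega)$ operations. Any three complex matrices of norm at most one, with $n$ columns and $O(n)$ rows, can be preprocessed deterministically in $O(n^{\omega+\delta})$ operations into $O(n^{2+\delta})$ numbers. The least squares problem for any normalized linear combination of them, with any right-hand side of norm at most one, can then be solved to within $n^{-c}$ in $O(n^{2+\delta})$ operations. Either the damping parameter or the smallest singular value must be at least $n^{-c}$. For Hermitian $A,B$ of norm at most one and $-1\le t\le1$, the same preprocessing cost gives any eigenvalue of $A+tB$ to within $n^{-c}$ in $O(n^\delta)$ operations. Equality constraints, generalized singular values and further parameters are also treated. All counts refer to exact arithmetic, and the constants depend on $c$ and $\delta$.

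## 1. Introduction

Suppose that the problem

$$\min_x\ \|M(z)x-b\|^2+\tau^2\|x\|^2 \tag{1.1}$$

must be solved for many parameter vectors $z\in\mathbb C^d$ and right-hand sides $b$, none of them known in advance. The matrix $M(z)$ has $n$ columns and $O(n)$ rows, and $\|\cdot\|$ is the 2-norm. The case of most interest is

$$M(z)=M_0+z_1M_1+z_2M_2 . \tag{1.2}$$

Such families occur in regularization, in constrained fitting, and in frequency response calculations with a design parameter.

When only two matrices are present, they can be reduced together once and for all. In Van Loan's analysis of the method of weighting [18], the generalized singular value decomposition (GSVD) of $A$ and $B$ displays the minimizer of $\|Ax-b\|^2+\mu^2\|Bx-g\|^2$ for every $\mu$. Hessenberg form serves the same purpose for shifted systems [15]. Each new problem then costs $O(n^2)$ operations.

Van Loan also draws attention to the expense of refactoring whenever the constraint matrix changes. As soon as $B$ varies along a line, a third matrix is involved, and three matrices cannot in general be made triangular together. Several ways around this difficulty are known.

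- The higher-order GSVD [16] keeps a common right factor but gives up orthogonality of the left factors. It therefore does not decouple (1.1).
- If the parameters only weight separate blocks of rows, as in multi-parameter regularization [4], rounding the weights to powers of two gives a good preconditioner. This fails when the terms of (1.2) can cancel.
- Low-rank tensor methods [14] and locally refined reduced bases [8] exploit smooth dependence on $z$. Their bounds depend on the distance to singularity, whereas a square family (1.2) is typically singular along a whole curve.
- Factorizations can be tabulated on a fine grid. For accuracy $n^{-c}$, the size of the table is a power of $n$ that grows with $c$.
- The polynomial $\det(A+tB-sI)$ can be formed in about $n^{2.7}$ operations by block Krylov methods [10]. Over a finite field one can also tabulate the adjugate for fast evaluation [11], using about $n^4$ storage.

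We know of no earlier method for general families (1.2) that has nearly quadratic cost per problem after preprocessing comparable to one factorization. We give such a method here. For normalized data and absolute accuracy $n^{-c}$, its costs are as follows, each up to a factor $O(n^\delta)$.

| Task | Preprocessing | Storage | Each query |
|---|---|---|---|
| Solve (1.1), $d=2$ | $n^\omega$ | $n^2$ | $n^2$ |
| Evaluate $u^*x$ for fixed $u$ and $b$, $d=2$ | $n^\omega$ | $n^2$ | $1$ |
| Find the $j$th eigenvalue of Hermitian $A+tB$ | $n^\omega$ | $n^2$ | $1$ |
| Solve (1.1), $d=3$ | $n^3$ | $n^{7/3}$ | $n^2$ |

For (1.1) we require $\tau\ge n^{-c}$, or else $\tau=0$ and $\sigma_{\min}(M(z))\ge n^{-c}$ at the point queried. Nothing is assumed about the conditioning at other points. One consequence of the third line is that the complete spectra of $A+tB$ at $n$ values of $t$ cost $O(n^{\omega+\delta})$ operations altogether.

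We count exact arithmetic operations, square roots and comparisons. The exponent $\omega\in(2,3]$ is any one for which multiplication takes $O(n^\omega)$ operations, so $\omega=3$ is allowed.

In §2 we show that the damped inverses of the family take few essentially different values. In §3 we show that near each such value the inverse is a polynomial in the parameters, apart from a term confined to a small fixed subspace. That term is governed by a smaller problem of the same kind, which leads to the recursive scheme of §4. Applications and limitations are taken up in §5.

## 2. Theoretical Analysis of the Weighted Inverses

Fix $c\ge1$ and integers $d\ge1$ and $h\ge2$. Constants may depend on $c,d,h$, and we take $n$ sufficiently large in terms of them. The symbol $\tilde O$ suppresses a constant power of $\log n$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$.

The parameters range over the cube

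$$\Omega=\{z\in\mathbb C^d:\ |\mathrm{Re}\,z_i|\le1,\ |\mathrm{Im}\,z_i|\le1\}.$$

A *polynomial* means a polynomial in the $2d$ real coordinates. For a matrix polynomial $P$, let $|P|$ be the sum of the norms of its coefficients. This norm is submultiplicative, and $\|P(z)\|\le|P|$ on $\Omega$.

We call $M$ *admissible* if it is a polynomial in $z$ alone, without conjugates, has degree at most $c\log n$, has $N\le n$ columns, and satisfies $|M|\le1$. If $Z$ is constant with orthonormal columns, then $MZ$ is again admissible.

Put $H(z)=M(z)^*M(z)$. For a weight $0<w\le n^c$, the matrix we wish to apply is

$$T(z)=(I+wH(z))^{-1}. \tag{2.1}$$

With $w=\tau^{-2}$, the solution of (1.1) is $wT(z)M(z)^*b$. We approach $w$ through a bounded number of smaller weights:

$$\rho=\lceil n^{1/h^2}\rceil,\qquad K=\lceil ch^2\rceil+1,\qquad w_k=w\rho^{k-K},\qquad T_k=(I+w_kH)^{-1}.$$

Here $0\le k\le K$, $w_0\le1/2$ and $T_K=T$. Define

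$$\operatorname{dist}(z,y)=\max_k\|T_k(z)-T_k(y)\|_F .$$

We need two facts from several complex variables. A smooth real function $u$ is *plurisubharmonic* if its complex Hessian $(\partial^2u/\partial z_i\partial\bar z_j)$ is positive semidefinite. Let $\mathcal M(u;U)$ be the integral over $U$ of the determinant of this Hessian.

*Comparison principle* [3,12]. Suppose that $\psi$ and $v$ are smooth and plurisubharmonic near the closure of a bounded open set $U$, and that $\psi\ge v$ on $\partial U$. Then

$$\mathcal M(v;U\cap\{\psi<v\})\le\mathcal M(\psi;U\cap\{\psi<v\}). \tag{2.2}$$

*Chern–Levine–Nirenberg inequality* [12]. If $u$ is smooth and plurisubharmonic on $\mathbb C^d$, then

$$\mathcal M(u;\{\|z\|\le R\})\le C_{d,R}\max_{\|z\|\le2R}|u(z)|^d . \tag{2.3}$$

**Theorem 2.1**

Let $M$ be admissible and let $\beta\ge1/n$. If $y_1,\dots,y_q\in\Omega$ satisfy $\operatorname{dist}(y_i,y_j)^2\ge8\beta$ for all $i\ne j$, then

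$$q=O\big((1+N/\beta)^d\log^{2d}n\big).$$

**Proof**

We attach disjoint sets to the points and show that each set carries a definite share of one measure. Put

$$V_k(z)=\begin{pmatrix}I\\ \sqrt{w_k}\,M(z)\end{pmatrix},\qquad u(z)=\sum_{k=0}^K\log\det\big(V_k(z)^*V_k(z)\big)+\beta\|z\|^2 .$$

By the Cauchy–Binet formula, each determinant is a positive sum of squared moduli of holomorphic functions. Hence $u$ is smooth and plurisubharmonic. On any fixed ball, $M$ and its first derivatives have norm $n^{O(1)}$. With $R=\sqrt{2d}+1$, inequality (2.3) therefore gives

$$\mathcal M(u;\{\|z\|\le R\})=O\big((N\log n+\beta)^d\big). \tag{2.4}$$

Fix $y\in\Omega$. Let $\vartheta_1,\dots,\vartheta_N$ be the principal angles between the ranges of $V_k(z)$ and $V_k(y)$, and set

$$\psi_k(z)=-\sum_i\log\cos^2\vartheta_i=\log\frac{\det(V_k(z)^*V_k(z))\,\det(V_k(y)^*V_k(y))}{|\det(V_k(y)^*V_k(z))|^2}.$$

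The orthogonal projectors onto the two ranges differ by a matrix of squared Frobenius norm $2\sum\sin^2\vartheta_i$. Their leading blocks are $T_k(z)$ and $T_k(y)$. Thus

$$\|T_k(z)-T_k(y)\|_F^2\le2\psi_k(z). \tag{2.5}$$

Define

$$\psi(z)=\sum_k\psi_k(z)+\beta\|z-y\|^2,\qquad U_y=\{z:\psi(z)<\beta\}.$$

The function $\psi$ is continuous with values in $[0,\infty]$. The set $U_y$ is open and lies in the unit ball about $y$, and $\psi=\beta$ on its boundary. By (2.5) and the triangle inequality, the sets $U_{y_1},\dots,U_{y_q}$ are disjoint.

Near the closure of $U_y$, each $\det(V_k(y)^*V_k(z))$ is holomorphic and nonzero. The logarithm of its modulus therefore has zero complex Hessian. It follows that $\psi$ and $u$ have the same complex Hessian there.

From the form of $V_k$ we have $\sin\vartheta_i\le\sqrt{w_k}\,\|M(z)-M(y)\|$. Hence there is a radius $r=n^{-a}$, with $a>0$ constant, such that $\psi<\beta/2$ whenever $\|z-y\|\le r$. Put

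$$v(z)=\frac\beta2+\alpha\log\Big(1+\frac{\|z-y\|^2}{r^2}\Big),\qquad\alpha=\frac{\beta}{2\log(1+r^{-2})}.$$

This function has positive definite complex Hessian. It satisfies $v\le\beta$ on $\partial U_y$, and $v>\psi$ on the ball of radius $r$ about $y$. A change of scale shows that the value of $\mathcal M(v;\cdot)$ on that ball is $c_d\alpha^d$, where $c_d>0$. By (2.2),

$$\mathcal M(u;U_y)=\mathcal M(\psi;U_y)\ge c_d\alpha^d .$$

Summing over $y_1,\dots,y_q$ and comparing with (2.4) completes the proof. □

Theorem 2.1 is a matrix analogue of the packing bound for hyperplane arrangements used in range searching [7]. The function $\psi_k$ is Calabi's diastasis [5]. The use of (2.2) to bound the mass of a sublevel set is standard in pluripotential theory; see [13].

## 3. Passing from a Small Weight to a Large One

Closeness in the sense of §2 is a weak condition, since $\beta$ will usually be large. We now turn it into a very accurate approximation. As in [18], the large weight is reached from smaller ones. If $F_k=\rho I-(\rho-1)T_k$, then $F_k=T_kT_{k+1}^{-1}$, and so

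$$I\preceq F_k\preceq\rho I,\qquad T_{k+1}=\frac{\rho F_k^{-1}-I}{\rho-1}. \tag{3.1}$$

We use the following constants, none of which depends on $M$ or $\beta$:

$$J=\lceil(\log_2n)^2\rceil,\qquad\varepsilon_k=(156\rho^3)^k2^{-J},\qquad D=\lceil2c\log n\rceil J^{K+1},$$

$$\pi_0=2,\qquad\pi_{k+1}=2\big(1+2\rho(\pi_k+1)\big)^J+1,\qquad\Gamma=2\rho(\pi_K+1).$$

Let $\phi(z)\in\mathbb R^\nu$ list the monomials of degree at most $D$. Let $s_*$ be the largest integer $s$ for which

$$2^{s-1}\le\big(64\Gamma^2(1+s)\big)^\nu, \tag{3.2}$$

and put $\theta=1/(40\rho\sqrt{s_*})$. Since $K$ and $d$ are fixed, the numbers $D$, $\nu$, $\log\Gamma$ and $s_*$ are $\tilde O(1)$, and every $\varepsilon_k$ is negligible.

A *cluster* is a set $S\subset\Omega$ of at most $s_*$ points with a center $y_0\in S$, such that $\operatorname{dist}(y,y_0)^2<8\beta$ for all $y\in S$. Define

$$\Phi_S=(8\Gamma)^{-2}I+\sum_{y\in S}\phi(y)\phi(y)^T,\qquad\ell_S(z)=\|\Phi_S^{-1/2}\phi(z)\| .$$

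We say that $S$ *covers* $z\in\Omega$ if $\ell_S(z)\le2$. This can be tested in $\tilde O(1)$ operations, and every point of $S$ is covered.

If $\Delta$ is a matrix polynomial of degree at most $D$ and $z$ is covered, then

$$\|\Delta(z)\|\le\frac{|\Delta|}{4\Gamma}+2\sqrt{s_*}\,\max_{y\in S}\|\Delta(y)\| . \tag{3.3}$$

Indeed, for unit vectors $x_1,x_2$ write $x_1^*\Delta x_2=a^T\phi$. Then $\|a\|\le|\Delta|$, and the Cauchy–Schwarz inequality gives $|a^T\phi(z)|\le\ell_S(z)(a^*\Phi_Sa)^{1/2}$.

We also need a finite replacement for the truncated spectral decomposition. The use of a matrix power for this purpose is familiar from [9].

**Lemma 3.1**

Let $X$ be Hermitian of order $N\le n$. In $\tilde O(N^\omega)$ operations one can find an orthonormal basis of a subspace $\mathcal Y(X)$ such that $\dim\mathcal Y(X)\le\|X\|_F^2/\theta^2$ and $\|Xv\|\le2\theta$ for every unit vector $v\perp\mathcal Y(X)$.

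**Proof**

Let $q=\lceil\log_2n\rceil$. Apply Gram–Schmidt to the columns of $(X/\theta)^q$ in their natural order, discarding each column whose residual has norm at most one. Let $\mathcal Y(X)$ be the span of the $r$ columns retained.

These columns span a parallelepiped of volume at least one. The product of the $r$ largest singular values of $X$ is therefore at least $\theta^r$, and the arithmetic-geometric mean inequality gives $r\theta^2\le\|X\|_F^2$.

If $v\perp\mathcal Y(X)$ is a unit vector, then $\|(X/\theta)^qv\|\le\sqrt N$. By Jensen's inequality, $\|Xv\|\le\|X^qv\|^{1/q}\le2\theta$.

To obtain the cost, process the first half of the columns recursively, project the second half, and then process it. A projection involving $k\le N$ columns costs $O(Nk^{\omega-1})$, so the total is $O(N^\omega)$. Forming the power costs $\tilde O(N^\omega)$. □

The same process with threshold zero supplies orthonormal bases for the sums of subspaces below.

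**Algorithm 3.1**

Given a cluster $S$ with center $y_0$, set $P_0=\sum_{j=0}^J(-w_0H)^j$ and $\mathcal Z_0=\{0\}$.

For $k=0,\dots,K-1$:

(a) Set $\mathcal Y_k=\mathcal Z_k+\sum_{y\in S}\mathcal Y\big(T_k(y)-T_k(y_0)\big)$. Let $\Pi$ be the orthogonal projector onto $\mathcal Y_k$, and write $\mathcal N(X)=X-\Pi X\Pi$.

(b) With $G=F_k(y_0)^{-1}$, form the polynomials

$$\Delta_k=(\rho-1)\,\mathcal N\big(P_k-T_k(y_0)\big),\qquad R_k=\sum_{j=0}^J(G\Delta_k)^jG,\qquad P_{k+1}=\frac{\rho R_k-I}{\rho-1}.$$

(c) Let $\mathcal Z_{k+1}$ be the sum of the ranges of the coefficients of $R_k\Pi$.

Return $P=P_K$ and a matrix $Z$ whose columns are an orthonormal basis of $\mathcal Z_K$.

The polynomials $P_k,\Delta_k,R_k$ have Hermitian values and degree at most $D$. Since $\|G\|\le1$ and $\|\mathcal N(X)\|\le2\|X\|$, induction gives $|P_k|\le\pi_k$ and $|\Delta_k|\le\Gamma$. Given the coefficients of $H$, the algorithm costs $\tilde O(N^\omega)$ operations.

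Step (a) adds at most $8\beta s_*/\theta^2$ dimensions, and step (c) multiplies the dimension by at most $\nu$. Therefore

$$\dim\mathcal Z_K\le\Lambda\rho^2\beta,\qquad\Lambda=12800\,K\nu^Ks_*^2=\tilde O(1). \tag{3.4}$$

It is essential that the factor $\rho^2$ occurs here only once, although there are $K$ steps.

**Theorem 3.2**

If $S$ covers $z$, then for $0\le k\le K$,

$$T_k(z)=P_k(z)+C_k(z)+E_k(z), \tag{3.5}$$

where $C_k(z)$ is Hermitian with range in $\mathcal Z_k$ and $\|E_k(z)\|\le\varepsilon_k$. Moreover, $\|P_K(z)\|\le5$.

**Proof**

For $k=0$ take $C_0=0$ and use $\|w_0H(z)\|\le1/2$. Suppose that (3.5) holds for some $k<K$ at all covered points.

Let $y\in S$ and $X=T_k(y)-T_k(y_0)$. Since $\mathcal N(X)=(I-\Pi)X+\Pi X(I-\Pi)$, Lemma 3.1 gives $\|\mathcal N(X)\|\le4\theta$. The map $\mathcal N$ annihilates $C_k(y)$, so

$$\|\Delta_k(y)\|\le\rho(4\theta+2\varepsilon_k)\le5\rho\theta .$$

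By (3.3), it follows that $\|\Delta_k(z)\|\le1/2$ at every covered point $z$. In particular $\|R_k(z)\|\le2$, and hence $\|P_{k+1}(z)\|\le5$.

Now fix a covered point $z$ and put $X=T_k(z)-T_k(y_0)$, so that $\|X\|\le1$. Split $F=F_k(z)$ as

$$F=\hat F-C,\qquad\hat F=F_k(y_0)-(\rho-1)\mathcal N(X),\qquad C=(\rho-1)\Pi X\Pi .$$

By (3.5), $\hat F$ differs from $F_k(y_0)-\Delta_k(z)$ by at most $2\rho\varepsilon_k$. The inverse of the latter matrix has norm at most $2$ and differs from $R_k(z)$ by at most $2^{-J}$. Consequently

$$\|\hat F^{-1}\|\le3,\qquad\|\hat F^{-1}-R_k(z)\|\le13\rho\varepsilon_k .$$

Two applications of the resolvent identity give

$$F^{-1}=\hat F^{-1}+\hat F^{-1}C'\hat F^{-1},\qquad C'=C+CF^{-1}C .$$

The matrix $C'$ is Hermitian and has range in $\mathcal Y_k$. By (3.1), its norm is at most $\rho^2$. Replacing $\hat F^{-1}$ by $R_k(z)$, we obtain

$$\|F^{-1}-R_k(z)-R_k(z)C'R_k(z)\|\le13\rho\varepsilon_k(1+5\rho^2)\le78\rho^3\varepsilon_k .$$

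The range of $R_k(z)C'R_k(z)$ lies in $R_k(z)\mathcal Y_k\subseteq\mathcal Z_{k+1}$. Since $\rho/(\rho-1)\le2$, substitution in (3.1) proves (3.5) for $k+1$. □

The term $C_K(z)$ may vary very rapidly with $z$. Because its range lies in a fixed subspace, one residual correction recovers it.

**Corollary 3.3**

Let $T'=(I+wZ^*HZ)^{-1}$ be the matrix (2.1) for the family $MZ$. At every point covered by $S$,

$$\big\|T-P-ZT'Z^*(I-T^{-1}P)\big\|\le(2+w)\varepsilon_K,\qquad\|I-T^{-1}P\|\le6+5w . \tag{3.6}$$

**Proof**

The first matrix equals $(I-ZT'Z^*T^{-1})(T-P)$. Since $T'=(Z^*T^{-1}Z)^{-1}$, the left factor annihilates $Z$, and hence $C_K$. Its norm is at most $2+w$. The second bound follows from $\|P(z)\|\le5$. □

Related low-rank descriptions of perturbed matrix functions are given in [2]. The feature needed here is that one subspace serves all covered points, however thin or curved the covered set may be.

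## 4. A Recursive Scheme

We first cover the whole cube by clusters.

**Algorithm 4.1**

Start with no clusters. While some point of $\Omega$ is not covered:

(a) Find $y\in\Omega$ such that $\ell_S(y)>1$ for every existing cluster $S$.

(b) Compute $T_0(y),\dots,T_K(y)$.

(c) If some center $y_0$ satisfies $\operatorname{dist}(y,y_0)^2<8\beta$, add $y$ to one such cluster. Otherwise start a new cluster with center $y$.

For the loop test and step (a) we use Renegar's theorem [17]: solvability of $s$ polynomial inequalities of degree at most $D$ in $v$ real variables can be decided with $(sD)^{O(v)}$ arithmetic operations and comparisons.

**Lemma 4.1**

Let $\beta\ge1/n$ and $\chi=(1+N/\beta)^d$. Algorithm 4.1 ends with $\tilde O(\chi)$ clusters that cover $\Omega$. It uses $\tilde O(\chi^{O(d)}N^\omega)$ operations, where the constant in the exponent $O(d)$ is absolute.

**Proof**

The centers satisfy the hypothesis of Theorem 2.1, so there are $\tilde O(\chi)$ of them.

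The size of a cluster is bounded by a standard determinant argument; compare [1]. Adding $y$ to $S$ multiplies $\det\Phi_S$ by $1+\ell_S(y)^2>2$. Since $\|\phi\|^2\le\nu$ on $\Omega$, a set built from $s$ points satisfies

$$2^{s-1}(8\Gamma)^{-2\nu}\le\det\Phi_S\le(\operatorname{tr}\Phi_S/\nu)^\nu\le(1+s)^\nu .$$

Thus $s\le s_*$ by (3.2), and the loop runs $\tilde O(\chi)$ times.

The uncovered points of a subcube are described by the bounds on the coordinates and the inequalities $\ell_S^2>4$, which have degree at most $2D$. Whether such a point exists can therefore be decided in $\tilde O(\chi^{O(d)})$ operations.

Each $\ell_S$ has Lipschitz constant $O(\Gamma D\sqrt\nu)$ on $\Omega$. Bisect the cube repeatedly, always keeping a subcube that contains an uncovered point. After $\tilde O(1)$ steps, its midpoint satisfies the requirement of (a). Steps (b) and (c) cost $\tilde O(N^\omega+\chi N^2)$. □

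Now let $M$ have $n$ columns, and choose a stopping size $n_*\in[1,n]$. Put

$$\gamma=n^{1/h},\qquad n_j=n/\gamma^j .$$

We build a tree whose root holds $H=M^*M$. A node at level $j$ holds the corresponding matrix for an admissible family with at most $n_j$ columns. It is a leaf if $n_j\le n_*$ or if it has no columns. At any other node we run Algorithm 4.1 with

$$\beta=\frac{n_j}{\gamma\Lambda\rho^2}. \tag{4.1}$$

Such a node has $n_j\ge\gamma$, so $\beta\ge1/n$.

For each resulting cluster we run Algorithm 3.1, store $\Phi_S^{-1}$, $P$ and $Z$, and create a child holding $Z^*HZ$. By (3.4) and (4.1), the child has order at most $n_{j+1}$. The tree therefore has depth at most $h$.

**Algorithm 4.2**

To approximate $T(z)f$ at a node:

(a) If the node is a leaf, solve $(I+wH(z))x=f$ directly and return $x$.

(b) Otherwise find a cluster that covers $z$, and set $x_0=P(z)f$.

(c) Form the reduced residual $f'=Z^*\big(f-x_0-wH(z)x_0\big)$.

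(d) Apply the algorithm to $f'$ at the corresponding child, obtaining $x'$. Return $x_0+Zx'$.

**Theorem 4.2**

Fix $d,c\ge1$ and $\delta>0$. Let $M$ be admissible with $n$ columns and at most $cn$ rows, let $0<w\le n^c$, and let $1\le n_*\le n$. Let $W$ be an $n\times n$ matrix polynomial of degree at most $c\log n$ with $|W|\le n^c$. With

$$O\Big(n^\delta\big[n^\omega+(n/n_*)^dn_*^\omega\big]\Big) \tag{4.2}$$

operations one can deterministically build a table of

$$O\Big(n^\delta\big[n^2+(n/n_*)^dn_*^2\big]\Big) \tag{4.3}$$

numbers that has the following properties for every $z\in\Omega$.

(i) For every $f$, the vector $T(z)f$ can be computed to within $n^{-c}\|f\|$ in $O(n^\delta[n^2+n_*^\omega])$ operations.

(ii) The number $\operatorname{tr}(W(z)T(z))$ can be computed to within $n^{-c}$ in $O(n^\delta n_*^\omega)$ operations.

**Proof**

*Accuracy.* For fixed $z$, Algorithm 4.2 applies a matrix $\tilde T$ defined recursively by

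$$\tilde T=P+Z\tilde T'Z^*(I-T^{-1}P), \tag{4.4}$$

where $\tilde T'$ belongs to the child. Let $e_j$ be the error $\|T-\tilde T\|$ at level $j$. It is zero at a leaf, and (3.6) gives

$$e_j\le(2+w)\varepsilon_K+(6+5w)e_{j+1}.$$

The depth is at most $h$ and $w\le n^c$, so $e_0$ is negligible.

*Size of the tree.* Put $\chi=(\gamma\rho^2)^d=O(n^{2d/h})$. By Lemma 4.1 and (4.1), each node has $\tilde O(\chi)$ children. Since $j\le h$, the number of nodes at level $j$ is

$$\tilde O(\gamma^{jd}\rho^{2dh})=\tilde O\big((n/n_j)^dn^{2d/h}\big).$$

An internal node at level $j$ takes $\tilde O(\chi^{O(d)}n_j^\omega)$ operations to process. The data that it creates occupy $\tilde O(\chi n_j^2)$ locations. The work and storage for the level are thus

$$\tilde O\big(n^{O(d^2/h)}(n/n_j)^dn_j^\omega\big)\qquad\text{and}\qquad\tilde O\big(n^{O(d^2/h)}(n/n_j)^dn_j^2\big),$$

with absolute constants in the exponents. Both expressions are monotone in $n_j$, and internal nodes have $n_*<n_j\le n$. Taking $h$ large in terms of $d$ and $\delta$ gives (4.2) and (4.3).

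*Vectors.* A query visits one node on each level. At an internal node, step (b) tests $\tilde O(\chi)$ clusters, and the matrix-vector products cost $\tilde O(n_j^2)$. The leaf costs $\tilde O(n_*^\omega)$. This proves (i).

*Traces.* By (4.4),

$$\operatorname{tr}(W\tilde T)=\operatorname{tr}(WP)+\operatorname{tr}(W'\tilde T'),\qquad W'=Z^*(I-T^{-1}P)WZ .$$

Since $T^{-1}=I+wH$, the matrix $W'$ is a polynomial. When a child is created, we store the scalar polynomial $\operatorname{tr}(WP)$ and pass $W'$ to the child. The depth is bounded, so all degrees remain $\tilde O(1)$, and (4.2) and (4.3) are unaffected.

A trace query locates one cluster and evaluates one scalar polynomial on each level, and then works directly at the leaf. It costs $\tilde O(\chi+n_*^\omega)$, and its error is at most $n^{c+1}e_0$. This proves (ii). □

The count of nodes parallels the count for hierarchical cuttings of hyperplane arrangements [6]. Dividing the order by $\gamma$ produces about $\gamma^d$ subproblems. For $d=2$, the storage is therefore nearly the same on every level.

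## 5. Applications and Implementation Remarks

Since $c$ is arbitrary in Theorem 4.2, the data may be rescaled by any fixed power of $n$. We do so below without further comment.

**Corollary 5.1**

Fix $c\ge1$ and $\delta>0$. Let $M_0,M_1,M_2$ have $n$ columns, $O(n)$ rows and norm at most one. After $O(n^{\omega+\delta})$ operations, and with $O(n^{2+\delta})$ storage, the following can be done in $O(n^{2+\delta})$ operations for any $M=\sum\alpha_iM_i$ with $\max|\alpha_i|=1$ and any $b$.

(i) For a value $\tau\ge n^{-c}$ fixed in advance, compute the solution of (1.1) to within $n^{-c}\|b\|$.

(ii) If $\sigma_n(M)\ge n^{-c}$, compute $M^+b$ to within $n^{-c}\|b\|$.

**Proof**

Division by a coefficient of modulus one puts $M$ in one of three families of the form (1.2), with $z\in\Omega$. Apply Theorem 4.2 to each family with $d=2$, $n_*=n^{2/\omega}$, $w=\tau^{-2}$ and $f=wM^*b$. This gives (i).

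The singular value decomposition shows that the damped solution differs from $M^+b$ by at most $\tau^2\sigma_n(M)^{-3}\|b\|$. Part (ii) follows by taking $\tau=n^{-3c}$ and using (i) with a larger value of $c$. □

The same proof applies to any admissible two-parameter family. For $d=3$, the choices $\omega=3$ and $n_*=n^{2/3}$ give the last line of the table in §1. The second line follows from Theorem 4.2(ii) with $n_*=1$ and $W=wM(z)^*bu^*$.

We next return to equality constraints.

**Corollary 5.2**

Let $A(z)$ and $B(z)$ be admissible two-parameter families with $n$ columns, where $A$ has $O(n)$ rows and $B$ has $p\le n$ rows. Suppose that, at the point $z\in\Omega$ queried,

$$\sigma_p(B)\ge n^{-c},\qquad\sigma_n\begin{pmatrix}A\\B\end{pmatrix}\ge n^{-c},\qquad\|b\|,\|g\|\le1 .$$

Then the minimizer of $\|Ax-b\|$ subject to $Bx=g$ can be computed to within $n^{-c}$ at the costs stated in Corollary 5.1.

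**Proof**

Put $\sigma=n^{-c}$, let $x_{LSE}$ be the minimizer, and let $r=b-Ax_{LSE}$. Since $B^+g$ is feasible, $\|r\|\le2/\sigma$. The optimality condition is $A^*r+B^*\lambda=0$, so $\|\lambda\|\le2/\sigma^2$.

For $\mu\ge1$, let $x(\mu)$ minimize $\|Ax-b\|^2+\mu^2\|Bx-g\|^2$. Its normal equations give

$$x(\mu)-x_{LSE}=-\begin{pmatrix}\mu B\\A\end{pmatrix}^{+}\begin{pmatrix}\lambda/\mu\\0\end{pmatrix}.$$

The norm of this vector is at most $2/(\mu\sigma^3)$. Take $\mu=4\sigma^{-4}$ and compute $x(\mu)$ to within $\sigma/2$, as in Corollary 5.1(ii). □

Besides solutions, the GSVD supplies the generalized singular values. These too remain available for three matrices.

**Corollary 5.3**

Fix $c\ge1$ and $\delta>0$. Let $M_0,M_1,M_2$ be Hermitian of order $n$ and norm at most one. After $O(n^{\omega+\delta})$ operations, and with $O(n^{2+\delta})$ storage, the following query takes $O(n^\delta)$ operations.

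Given an index $j$ and real linear combinations $F$ and $G$ of the $M_i$, with coefficients of modulus at most $n^c$ and with $G\succeq n^{-c}I$, compute the $j$th smallest eigenvalue $\lambda_j$ of $Fx=\lambda Gx$ to within $n^{-c}$.

**Proof**

Put $\epsilon=n^{-c}/4$. We bisect on $s\in[-3n^{2c},3n^{2c}]$, an interval that contains the spectrum. It suffices to determine the sign of $s-\lambda_j$ whenever $|s-\lambda_j|\ge\epsilon$.

If all three coefficients of $F-sG$ vanish, then $\lambda_j=s$. Otherwise $F-sG$ is a positive multiple of $X=\pm M(z)$, where $z\in\Omega$ is real and $M$ is one of three fixed admissible families of the form (1.2). The multiplier is at most $n^{O(1)}$.

By the minimax theorem, there is a number $\xi=n^{-a}$, with $a$ depending only on $c$, for which the following hold.

- If $s\ge\lambda_j+\epsilon$, at least $j$ eigenvalues of $X$ are at most $-\xi$.
- If $s\le\lambda_j-\epsilon$, at least $n-j+1$ eigenvalues of $X$ are at least $\xi$.

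With $\eta=\xi/(2n)$, the smoothed count

$$\frac n2-\frac1\pi\operatorname{tr}\arctan(X/\eta) \tag{5.1}$$

exceeds $j-1/4$ in the first case and is less than $j-3/4$ in the second. It is therefore enough to compute (5.1) to within $1/8$.

We use the identity

$$\arctan(x/\eta)=\int_\eta^\infty\frac{x}{x^2+t^2}\,dt .$$

For $|x|\le1$, the range $t\ge100n$ contributes at most $1/(100n)$. Cover the remaining range by $O(\log n)$ intervals $[t_0,2t_0]$. For real $x$, the integrand is analytic and bounded by $2/t_0$ in the disc $|t-3t_0/2|\le t_0$. Gauss quadrature with $O(\log n)$ nodes thus has error at most $n^{-2}$ on each interval, uniformly in $x$.

The nodes do not depend on the query. At each node we need

$$\operatorname{tr}\big(t^{-2}M(z)(I+t^{-2}M(z)^2)^{-1}\big).$$

For real $z$, this is supplied by Theorem 4.2(ii) with $n_*=1$, $w=t^{-2}$ and $W=t^{-2}M$. There are $O(\log^2n)$ tables and $O(\log n)$ bisection steps. These factors are absorbed by decreasing $\delta$. □

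The choice $F=A+tB$, $G=I$ gives the eigenvalue statement of §1. For generalized singular values, take

$$F=B^*B,\qquad G=A^*A+B^*B+\mu^2C^*C .$$

The nonzero eigenvalues are then $1/(1+\mu_i^2)$, where the $\mu_i$ are the finite generalized singular values of the pair $\begin{pmatrix}A\\\mu C\end{pmatrix},B$. Under the hypotheses of Corollary 5.3, one preprocessing step serves all polynomially bounded weights $\mu$.

We end with the limitations of these results. The powers of $\log n$ hidden in §3 grow rapidly with $c$ and $1/\delta$, so the scheme as it stands is a complexity result and is not proposed for practical use. We have not analyzed rounding errors. The weight $w$ must be bounded by a fixed power of $n$, and it would be of interest to obtain a cost polynomial in $\log w$. Finally, the storage and the cost of a solve are nearly quadratic for two parameters, but we do not know whether both can be nearly quadratic for three.

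## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011), "Improved algorithms for linear stochastic bandits", Advances in Neural Information Processing Systems, 24.

[2] B. Beckermann, D. Kressner and M. Schweitzer (2018), "Low-rank updates of matrix functions", SIAM J. Matrix Anal. Appl., 39, 539–565.

[3] E. Bedford and B.A. Taylor (1982), "A new capacity for plurisubharmonic functions", Acta Math., 149, 1–40.

[4] C. Brezinski, M. Redivo-Zaglia, G. Rodriguez and S. Seatzu (2003), "Multi-parameter regularization techniques for ill-conditioned linear systems", Numer. Math., 94, 203–228.

[5] E. Calabi (1953), "Isometric imbedding of complex manifolds", Ann. of Math., 58, 1–23.

[6] B. Chazelle (1993), "Cutting hyperplanes for divide-and-conquer", Discrete Comput. Geom., 9, 145–158.

[7] B. Chazelle and E. Welzl (1989), "Quasi-optimal range searching in spaces of finite VC-dimension", Discrete Comput. Geom., 4, 467–489.

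[8] J.L. Eftang, A.T. Patera and E.M. Rønquist (2010), "An 'hp' certified reduced basis method for parametrized elliptic partial differential equations", SIAM J. Sci. Comput., 32, 3170–3200.

[9] N. Halko, P.G. Martinsson and J.A. Tropp (2011), "Finding structure with randomness", SIAM Review, 53, 217–288.

[10] E. Kaltofen and G. Villard (2004), "On the complexity of computing determinants", Comput. Complexity, 13, 91–130.

[11] K.S. Kedlaya and C. Umans (2011), "Fast polynomial factorization and modular composition", SIAM J. Comput., 40, 1767–1802.

[12] M. Klimek (1991), *Pluripotential Theory*, Oxford University Press.

[13] S. Kołodziej (1998), "The complex Monge–Ampère equation", Acta Math., 180, 69–117.

[14] D. Kressner and C. Tobler (2011), "Low-rank tensor Krylov subspace methods for parametrized linear systems", SIAM J. Matrix Anal. Appl., 32, 1288–1316.

[15] A.J. Laub (1981), "Efficient multivariable frequency response computations", IEEE Trans. Automat. Control, 26, 407–408.

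[16] S.P. Ponnapalli, M.A. Saunders, C. Van Loan and O. Alter (2011), "A higher-order generalized singular value decomposition for comparison of global mRNA expression from multiple organisms", PLoS ONE, 6, e28072.

[17] J. Renegar (1992), "On the computational complexity and geometry of the first-order theory of the reals, Part I", J. Symbolic Comput., 13, 255–299.

[18] C. Van Loan (1985), "On the method of weighting for equality-constrained least-squares problems", SIAM J. Numer. Anal., 22, 851–864. Also Cornell Computer Science Technical Report TR 84-604.
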